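# Instance-Dependent Off-Policy Control without Replay or Mixing by Accounting for Past Value Revisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Eligibility traces and experience replay both aim to extract more from off-policy data. Traces are cheap but must be cut when the behavior departs from the target, while replay needs memory that grows with the data. We ask how efficient an online, replay-free learner can be on a single trajectory. We give a tabular algorithm that keeps past *revisions of the value function* eligible for re-estimation. It stores $\tilde O(|\mathcal S||\mathcal A|)$ numbers, does $\tilde O(1)$ work per step, and knows nothing about the behavior policy. We bound its suboptimality by the variance of $V^*$ along an optimal policy, weighted by how often the behavior takes the optimal actions. No mixing time appears: the dependence in the data costs only an additive hitting time. With effective horizon $H$ and minimum visit frequency $\nu_{\min}$, it follows that $\tilde O(t_{\rm hit}+H^3/(\nu_{\min}\epsilon^2))$ steps give an $\epsilon$-optimal policy for every $\epsilon\le H$. In the average-reward setting with bias span $\mathsf h$, $\tilde O(t_{\rm hit}+\mathsf h/(\nu_{\min}\epsilon^2))$ steps suffice. No algorithm improves either term of either bound by more than logarithms, even with unlimited replay. The same analysis gives a guarantee for arbitrary history-dependent behavior.

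## 1 Introduction

An off-policy agent learns about optimal behavior from experience generated in some other way. The information in a reward must travel back to the decisions that made the reward reachable, and one-step Q-Learning [18] moves it slowly. Eligibility traces spread each temporal-difference error over many earlier decisions, but they are cut to avoid off-policy bias [13, 14]. Experience replay [12] revisits old transitions after the values have changed, but the transitions have to be stored.

Daley and Amato [3] proposed making traces more efficient by letting them depend on the whole history. They studied the convergence of the resulting expected operator; a later version [4] strengthened the condition required of the traces. Their paper closes by asking whether guarantees can be obtained online, and which non-Markov algorithms are both stable and efficient. Behind these questions is a quantitative one. *Can an online learner with about as much memory as a Q-table use an off-policy trajectory as well as a learner that stores all of it?*

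The corresponding worst-case question for a generative model, where the learner samples any state-action pair on demand, was settled recently [22, 23]. A trajectory adds a real obstacle. Low-memory methods need on the order of $H=1/(1-\gamma)$ successive rounds of bootstrapping, each with fresh data. If every round waits for the trajectory to mix or to cover the state space, that wait is paid $H$ times, as it is in the bound of [11]. A learner with replay pays it once.

We show that an online learner can also pay it once, up to logarithms, while attaining a variance-dependent error bound of the kind known for model-based methods. Our algorithm is non-Markov, but it is not an instance of the operator in [3]. It remembers how the value function has changed at many time scales and uses each new transition to re-estimate the effect of all those changes. The main result is Theorem 2. It yields sample complexities that are optimal up to logarithms for both discounted and average-reward control from one trajectory.

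## 2 Preliminaries

We consider a finite MDP $(\mathcal S,\mathcal A,P,R,\gamma)$ with $R(s,a)\in[0,1]$ and $\gamma<1$. For a pair $x=(s,a)$ and a function $f$ on states, $P_xf$ and $\mathrm{sd}_x(f)$ are the mean and standard deviation of $f(s')$ under $s'\sim P(\cdot|x)$. Norms are maximum norms, $z^\pm=\max(\pm z,0)$, $C$ denotes absolute constants, and $\tilde O$ hides logarithms. Let $\mathrm{sp}(f)=\max f-\min f$ and $\omega=\max\{1,\mathrm{sp}(V^*)\}\le H$.

Fix a deterministic optimal policy $\pi^*$. Write $x_s=(s,\pi^*(s))$, $P_s=P_{x_s}$ and $\mathrm{sd}_s=\mathrm{sd}_{x_s}$. The occupancy of $\pi^*$ from $s_0$ is
$$d_{s_0}(s)=\sum_{t\ge0}\gamma^t\Pr{}_{\pi^*}(S_t=s\mid S_0=s_0).$$
Each $d=d_{s_0}$ satisfies
$$\sum_sd(s)=H,\qquad \gamma\sum_sd(s)P(s'|x_s)\le d(s').\tag{1}$$
If $0\le f\le b$, then (1) gives $\sum_sd(s)P_sf^2\le b^2+\sum_sd(s)f(s)^2$. Subtracting $\sum_s d(s)(P_sf)^2$ gives a total-variance inequality in the style of [2]:
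$$\sum_sd(s)\,\mathrm{sd}_s(f)^2\le b^2+2b\sum_sd(s)\big(f(s)-P_sf\big)^+.\tag{2}$$

### 2.1 Checkpointed Q-Learning

The algorithm runs for $N$ *ticks*; by default a tick is one environment step. Given a failure probability $\delta\in(0,1)$, set
$$K=\lceil50\ln(4|\mathcal S||\mathcal A|HN/\delta)\rceil,$$
and let $T=2^J$ be the largest power of two not exceeding $N/(4K^2)$. Note that $J+1\le K$.

Besides $Q$ and $V$, the algorithm keeps older copies $U_0,\dots,U_J$ of $V$. All tables start at zero. Define the *revisions*
$$D_j=U_j-U_{j+1}\quad(j<J),\qquad D_J=U_J-\min U_J.$$
For each pair $x$ and level $j$ there are $K$ *bins*, each holding a sum and a count.

> **Algorithm 1 (Checkpointed Q-Learning).** For $t=0,\dots,N-1$:
>
> 1. Set $V(S_t)\leftarrow\max_aQ(S_t,a)$. Call the resulting table $V_t$.
> 2. Draw an independent *height* $h_t\in\{0,\dots,J\}$ with $\Pr(h_t\ge j)=2^{-j}$, except that $h_0=J$. For each $j\le h_t$, set $U_j\leftarrow V$ and empty all level-$j$ bins.
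> 3. Observe the behavior's pair $x=(S_t,A_t)$, the reward $R(x)$, and $S_{t+1}$. For each $j$, add $D_j(S_{t+1})$ to the next bin of $(x,j)$ in cyclic order. Let $\ell_j$ be the minimum of $\text{sum}/(\text{count}+1)$ over those $K$ bins.
> 4. Set $Q(x)\leftarrow\max\{Q(x),\ R(x)+\gamma(\min U_J+\sum_j\ell_j)\}$.
>
> Return $V$ and a policy $\hat\pi$ that is greedy for $Q$.

Both $Q$ and $V$ are nondecreasing, so $D_j\ge0$. In step 3 we have $\min U_J+\sum_jD_j=V_t$, and $D_j$ has not changed since its bins were emptied. Thus $\ell_j$ estimates $P_xD_j$. Older revisions are estimated from more samples.

### 2.2 Behavior Policies

The ticks of height $J$ divide time into *epochs* of mean length $T$. We analyze two regimes together.

**Step clock.** In each epoch the agent follows a stationary policy $\mu$. It may be one fixed policy, or it may be chosen at the start of the epoch from the entire past, for example $\varepsilon$-greedily. Its state chain is irreducible, possibly periodic, with stationary distribution $\chi_\mu$. Let $\theta_s$ be the number of steps up to and including the first use of $x_s$. We assume that every such $\mu$ satisfies
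$$\chi_\mu(s)\,\mu(\pi^*(s)|s)\ge\nu(s)>0,\qquad \mathbb E_{s'}\theta_s\le t_{\rm hit}\qquad\text{for all }s,s',$$
where $\mathbb E_{s'}$ refers to starting at $s'$. The algorithm knows neither $\nu$ nor $t_{\rm hit}$.

**Round clock.** The behavior is any history-dependent rule that takes every pair infinitely often. A tick now lasts until every pair has been taken. Step 1 is applied to all states, and steps 3–4 are applied to the first transition from each pair in the tick. Here we set $\theta_s=\nu(s)=t_{\rm hit}=1$.

In either regime, define
$$\tau=\max_{s_0}\sum_s\frac{d_{s_0}(s)}{\nu(s)},\qquad 
\Lambda=\max_{s_0}\sum_sd_{s_0}(s)\frac{\mathrm{sd}_s(V^*)}{\sqrt{\nu(s)}}.$$
For comparison with earlier work, $\nu_{\min}$ denotes a lower bound on the stationary frequency of every pair. We may then take $\tau\le H/\nu_{\min}$.

### 2.3 Existing Algorithms

**Eligibility traces [3, 4, 13, 14].** These analyses concern expected operators or asymptotic convergence. They do not compare the amount of data used with what is statistically necessary.

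**Q-Learning.** Its worst-case sample complexity scales as $H^4/\epsilon^2$ [9], whereas $H^3/\epsilon^2$ is optimal [2].

**Variance-reduced Q-Learning.** From a trajectory with mixing time $t_{\rm mix}$, Li et al. [11] estimate $Q^*$ to accuracy $\epsilon$ in
$$\tilde O\Big(\frac{H^3}{\nu_{\min}\min\{1,\epsilon^2\}}+\frac{H\,t_{\rm mix}}{\nu_{\min}}\Big)\tag{3}$$
steps. Yan et al. [19] add pessimism and obtain the minimax rate under partial coverage for sufficiently small $\epsilon$. Lee et al. [8] give model-free single-trajectory guarantees for weakly communicating average-reward MDPs.

**Model-based methods.** With a generative model, these are minimax optimal for all $\epsilon\le H$ [10]. Yin and Wang [20] prove a bound with a leading term of the form $\Lambda/\sqrt N$ for independent finite-horizon episodes.

**Model-free methods with a generative model.** Sidford et al. [16] attain the minimax rate for $\epsilon\le1$, and Jin et al. [7] for $\epsilon\le\sqrt H$. The recent papers [22, 23] close the remaining worst-case gaps to model-based methods, including for average reward.

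We borrow monotone lower estimates from [16] and telescoping of value differences from [7]. Nested reference points appear in optimization [21], and our random heights are those of a skip list [15].

## 3 Analysis

### 3.1 Safety

**Lemma 1.** *For any behavior, with probability at least $1-\delta/3$, every estimate computed by Algorithm 1 satisfies $\ell_j\le P_xD_j$. As long as these inequalities hold, $V\le V^{\hat\pi}\le V^*$ for the current greedy policy $\hat\pi$.*

All lemmas are proved in Appendix A. From here on we analyze the *ideal run*. It sees the same trajectory and heights as the real run, but replaces $\ell_j$ by $\min(\ell_j,P_xD_j)$. It always satisfies $V\le V^*$, and it equals the real run on the event of Lemma 1.

### 3.2 Progress in One Epoch

Condition on the past at the start of an epoch, after step 2 and the choice of $\mu$. Renumber this tick as $0$, and let $\zeta\ge1$ be the next tick of height $J$. Assume $T\ge8t_{\rm hit}$, and let $B>0$ satisfy $\|V^*-V_0\|\le B$. Each entry of $V$ then increases by at most $B$ in total. Since $\tau$ and $\Lambda$ decrease in $\nu$, we may take $\nu(s)$ to be the exact frequency of $x_s$ under $\mu$ in the step-clock regime.

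**Residuals.** Fix $s_0$, put $d=d_{s_0}$, and define
$$g_t(s)=R(x_s)+\gamma P_sV_t-V_t(s),\qquad\Psi_t=\sum_sd(s)g_t(s)^+.$$
We have $g_t(s)=(V^*-V_t)(s)-\gamma P_s(V^*-V_t)\le B$ and $\sum_sd(s)g_t(s)=V^*(s_0)-V_t(s_0)\ge0$. Hence
$$V^*(s_0)-V_t(s_0)\le\Psi_t\le HB,\qquad\sum_sd(s)g_t(s)^-\le\Psi_t.\tag{4}$$
Let $\mathcal V_s$ be the set of ticks $t<\zeta$ at which $x_s$ is updated. We call these ticks *visits*. Put
$$A^\pm=\sum_s\frac{d(s)}{\nu(s)}\,\mathbb E\sum_{t\in\mathcal V_s}g_t(s)^\pm.$$
Both quantities are finite.

**Waiting times.** Define
$$q_j(s',s)=\mathbb E_{s'}\big[1-(1-2^{-j})^{\theta_s}\big],\qquad p_j(s)=\sum_{s'}P(s'|x_s)\,q_j(s',s).$$
After step 1 at state $s'$, a height of at least $j$ is drawn before the next update of $x_s$ with probability $q_j(s',s)$. Let $G_j(s)=1/p_j(s)$ and $w_j(s)=G_j(s)/\nu(s)$.

**Lemma 2.** *For every state $s$ and all levels:*

*(a) $\sum_{s'}P(s'|x_s)\mathbb E_{s'}\theta_s=1/\nu(s)$, and $q_j(s,s)\le p_j(s)$.*

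*(b) $G_0(s)=1$, $\ G_j(s)\le G_{j+1}(s)\le2G_j(s)$, and $T\le w_J(s)\le2T$.*

*(c) $\sum_{s'}P(s'|x_s)\big(w_j(s)-w_j(s')\big)^+\le1/\nu(s)$.*

Part (a) explains why mixing is unnecessary. Under the step clock, $V(s')$ changes only when the agent is at $s'$. Averaged over the successors of $x_s$, the delay before $x_s$ can react to such a change is therefore a *return* time, whose mean is $1/\nu(s)$ however slowly the chain mixes. This gives the next lemma.

**Lemma 3.** *$T\,\mathbb E\Psi_\zeta\le A^++\tau B+t_{\rm hit}\Psi_0$, and $A^-\le2A^++4\tau B+2t_{\rm hit}\Psi_0$.*

**Blocks.** A *level-$j$ checkpoint* is a tick in $[0,\zeta]$ of height at least $j$. Consecutive level-$j$ checkpoints $c<c'$ define a *level-$j$ block* $I=[c,c')$, with $D_I=V_{c'}-V_c$. The blocks, labeled by their levels, form a tree whose root is the level-$J$ block $[0,\zeta)$. During a block of level $j<J$, the revision $D_j$ equals the sum of $D_I$ over its earlier siblings $I$.

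For a fixed $s$, call a block *visited* if it meets $\mathcal V_s$, and *used* if a later sibling is visited. Write $G_I=G_j(s)$ for a level-$j$ block, and set
$$W_s=\sum_{I\text{ used}}\sqrt{G_I}\;\mathrm{sd}_s(D_I).$$

**Lemma 4.** *For every $s$,*
$$\mathbb E\sum_{t\in\mathcal V_s}g_t(s)^+\le C\Big(K^{7/2}B+K^{5/2}\omega+K\sqrt{\nu(s)T}\,\mathrm{sd}_s(V_0)+K\,\mathbb EW_s\Big).$$

Revisions can be large at some successors and tiny at others, so bounding their variance by their range is too wasteful. We use an entropy instead. Let $\eta=B/T$ and $\phi(z)=(z+\eta)\ln(1+z/\eta)$, and define
$$\Phi_s=\sum_{I\ne\text{root}}G_I\big(P_s\phi(D_I)-\phi(P_sD_I)\big)\ge0.$$

**Lemma 5.** *For every $s$, $\ \mathbb EW_s\le CK^{5/2}\sqrt{B\,\mathbb E\Phi_s}$.*

**Lemma 6.** *$\displaystyle\sum_s\frac{d(s)}{\nu(s)}\mathbb E\Phi_s\le2K^2\big(A^++A^-+3\tau B+2T\Psi_0+2TB\big)$.*

The residuals are thus bounded by the square root of the entropy, and the entropy is bounded by the residuals. Closing this loop gives a contraction.

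**Theorem 1.** *There are absolute constants $C_0,C_1$ such that, if $T\ge8t_{\rm hit}$ and $T\ge C_0K^9\tau$, then*
$$\mathbb E\Psi_\zeta\le\frac{\Psi_0}4+\frac B{16}+C_1\mathcal E,\qquad\text{where }\ \mathcal E=\frac{K\Lambda}{\sqrt T}+\frac{K^3\tau\omega}T.$$

*Proof.* Let $Y=A^++\tau B+T\Psi_0+TB$.

**Part 1: The initial values.** The function $f=V^*-V_0$ lies in $[0,B]$ and satisfies $f(s)-P_sf\le g_0(s)$. By (2), the triangle inequality for $\mathrm{sd}_s$, and Cauchy–Schwarz,
$$\sqrt T\sum_sd(s)\frac{\mathrm{sd}_s(V_0)}{\sqrt{\nu(s)}}\le\sqrt T\Lambda+\sqrt{T\tau(B^2+2B\Psi_0)}\le\sqrt T\Lambda+\sqrt{2\tau BY}.$$

**Part 2: The revisions.** Lemma 3 gives $A^-\le4Y$. Lemmas 5 and 6 and Cauchy–Schwarz then give
$$\sum_s\frac{d(s)}{\nu(s)}\mathbb EW_s\le CK^{5/2}\sqrt{\tau B}\,\Big(\sum_s\frac{d(s)}{\nu(s)}\mathbb E\Phi_s\Big)^{1/2}\le CK^{7/2}\sqrt{\tau BY}.$$

**Part 3: Conclusion.** Sum Lemma 4 with weights $d(s)/\nu(s)$ and use the arithmetic-geometric mean inequality:
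$$A^+\le C\big(K^{7/2}\tau B+T\mathcal E+K^{9/2}\sqrt{\tau BY}\big)\le\frac Y{65}+C\big(K^9\tau B+T\mathcal E\big).$$
Rearranging gives $A^+\le T(\Psi_0+B)/64+C(K^9\tau B+T\mathcal E)$. By Lemma 3,
$$\mathbb E\Psi_\zeta\le\Big(\frac1{64}+\frac{t_{\rm hit}}T\Big)\Psi_0+\Big(\frac1{64}+\frac{CK^9\tau}T\Big)B+C\mathcal E.$$
The claim follows when $C_0$ is large enough. ∎

### 3.3 Control

**Theorem 2.** *Consider either regime of Section 2.2, and suppose that*
$$N\ge C\big(K^2t_{\rm hit}+K^{11}\tau\big).$$
*With probability at least $1-\delta$, the output of Algorithm 1 satisfies $V\le V^{\hat\pi}\le V^*$ and*
$$\|V^*-V^{\hat\pi}\|\le\|V^*-V\|\le C\Big(\frac{K^2\Lambda}{\sqrt N}+\frac{K^5\tau\omega}N\Big).\tag{5}$$

*Proof.* Since $T>N/(8K^2)$, Theorem 1 applies to every epoch of the ideal run.

**Part 1: Halving the error.** Suppose $\|V^*-V\|\le B$ at the start of some epoch, where $B\ge16C_1\mathcal E$. By monotonicity this bound persists. Fix $s_0$, and let $\Psi^{(k)}$ be the value of $\Psi$ after $k$ further epochs. Whenever $\Psi^{(k)}>B/2$, Theorem 1 gives
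$$\mathbb E[\Psi^{(k+1)}\mid\text{past}]\le\Psi^{(k)}/4+B/8\le\Psi^{(k)}/2.$$
Let $F_k$ be the event that $\Psi^{(0)},\dots,\Psi^{(k)}$ all exceed $B/2$. Induction and (4) give $\mathbb E[\Psi^{(k)}\mathbf 1_{F_k}]\le2^{-k}HB$, so $\Pr(F_K)\le2H2^{-K}$. Outside $F_K$, (4) shows that the error at $s_0$ falls to at most $B/2$, and it never increases again. A union bound over $s_0$ shows that $K$ epochs reduce the error bound to $B/2$, except with probability $2|\mathcal S|H2^{-K}$.

**Part 2: Iterating.** Apply Part 1 with $B=H,H/2,\dots$, stopping after $K$ halvings or when $B<16C_1\mathcal E$. After $K^2$ epochs the error is at most $\max\{16C_1\mathcal E,H2^{-K}\}$, except with probability $2K|\mathcal S|H2^{-K}\le\delta/3$. Because $H2^{-K}\le1/N$ and $\tau\omega\ge1$, this error satisfies (5).

**Part 3: Conclusion.** The number of epochs completed within $N$ ticks is binomial with mean $(N-1)/T\ge3K^2$. By Chernoff's bound it is below $K^2$ with probability at most $e^{-K^2/2}\le\delta/3$. Lemma 1 transfers the result to the real run. ∎

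## 4 Discussion

### 4.1 Theoretical Contributions

**Removal of the mixing time.** One always has $t_{\rm hit}=\tilde O(t_{\rm mix}/\nu_{\min})$, because every pair has probability at least $\nu_{\min}/2$ after $O(t_{\rm mix}\log(2/\nu_{\min}))$ steps. Up to logarithms, our additive term therefore improves on that of (3) by a factor of at least $H$. The gain can be larger. For a lazy random walk on an $n$-cycle, $t_{\rm hit}$ has order $n^2$, while the last term of (3) has order $Hn^3$.

**Instance dependence.** The bound (5) involves the variance and coverage of optimal actions only, and its second term involves the span of $V^*$. If the optimal actions have deterministic transitions, then $\Lambda=0$ and the error decays as $\tilde O(1/N)$, however noisy the other actions are. The algorithm needs no tuning to obtain this.

**Changing behavior.** The step clock permits an adaptively chosen policy in each epoch. The round clock permits any exploring behavior, with $N$ counting sweeps of the pairs. In either regime, restart the algorithm with $N=2^k$ and $\delta=k^{-2}$ for successive large $k$. By Borel–Cantelli, the returned values converge almost surely to $V^*$, and the returned deterministic policies are eventually optimal.

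### 4.2 Practical Concerns

**Memory and time.** The algorithm stores $O(|\mathcal S||\mathcal A|K^2)$ numbers and no transitions. Step 2 can be performed lazily: record the latest checkpoint of each level, and bring a state's copies or a pair's bins up to date just before accessing that state or pair. Each step then costs $O(K^2)$ operations, plus one computation of $\min U_J$ per epoch.

**Constants.** We have not optimized the powers of $K$, and they are large. The theorem determines the polynomial dependence on the problem parameters. It does not predict that Algorithm 1 will outperform tuned methods on small problems.

### 4.3 Guarantees for Specific Settings

**Discounted control.** Apply (2) to $f=V^*-\min V^*$, for which $f(s)-P_sf\le1$. This gives $\sum_sd(s)\mathrm{sd}_s(V^*)^2\le3H\omega$, so $\Lambda\le H\sqrt{3\omega/\nu_{\min}}$ by Cauchy–Schwarz. By Theorem 2, for every $\epsilon\in(0,H]$, the returned policy is $\epsilon$-optimal with probability at least $1-\delta$ after
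$$\tilde O\Big(t_{\rm hit}+\frac H{\nu_{\min}}+\frac{H^2\omega}{\nu_{\min}\epsilon^2}\Big)\le\tilde O\Big(t_{\rm hit}+\frac{H^3}{\nu_{\min}\epsilon^2}\Big)\tag{6}$$
steps.

**Average-reward control.** Suppose $\nu_{\min}>0$, and let $t_{\rm hit}$ bound the expected hitting times of all pairs. The MDP is then communicating, so its optimal gain $\bar r$ and bias $h^*$ satisfy $\bar r+h^*(s)=\max_a[R(s,a)+P_{(s,a)}h^*]$. Assume a bound $\mathsf h\ge\max\{1,\mathrm{sp}(h^*)\}$ is known.

The functions $H\bar r+h^*-\max h^*$ and $H\bar r+h^*-\min h^*$ are a subsolution and a supersolution of the discounted Bellman equation. Hence $\|V^*-H\bar r\|\le\mathsf h$ and $\omega\le2\mathsf h$. The gain of a policy $\pi$ is an average of entries of $V^\pi/H$. A policy with discounted error at most $\mathsf h$ therefore has gain at least $\bar r-2\mathsf h/H$; this is the reduction of [17]. For $\epsilon\le1$, take $H=2\mathsf h/\epsilon$ and apply (6) with accuracy $\mathsf h$. The gain is $\epsilon$-optimal after
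$$\tilde O\Big(t_{\rm hit}+\frac{\mathsf h}{\nu_{\min}\epsilon^2}\Big)\tag{7}$$
steps. To our knowledge, this is the first such guarantee for a model-free learner on one trajectory.

**Arbitrary behavior.** Under the round clock, the same calculations give $\tilde O(H^3/\epsilon^2)$ sweeps for discounted control and $\tilde O(\mathsf h/\epsilon^2)$ sweeps for average reward. Round-robin queries to a generative model also supply such sweeps, so the known generative-model rates [22, 23] follow up to logarithms.

**Optimality.** Standard two-point arguments in the style of [2] show that both terms of (7), and both terms on the right of (6), are necessary.

**Proposition 1.** *Let $2\le b\le H\le t$, $\ \alpha\in(0,1/2]$, and $\epsilon\le H/100$. Any algorithm that returns an $\epsilon$-optimal policy with probability $3/4$ from a behavior trajectory, with any amount of memory, needs*

*(a) $\Omega(H^2b/(\alpha\epsilon^2))$ steps on some problem with $\omega\le b$ and $\nu_{\min}=\Theta(\alpha)$;*

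*(b) $\Omega(t)$ steps on some problem with $\nu_{\min}=1/4$ and $t_{\rm hit}=\Theta(t)$.*

*For average reward and $\epsilon\le1/100$, (b) still holds, and (a) holds with the bound $\Omega(b/(\alpha\epsilon^2))$ and bias span at most $b$.*

## 5 Conclusion

On the trajectory of a stationary behavior policy in a finite MDP, an online learner with nearly the memory of a Q-table can match the worst-case efficiency of any learner, up to logarithms. This holds at every accuracy, for discounted and average reward, and however slowly the trajectory mixes. The same learner adapts to the variance of the instance and never uses an importance ratio.

Several questions remain. We have not shown that any choice of coefficients in the operator of [3] achieves these rates, nor that (5) is optimal on every instance. For behavior that changes at every step, our guarantee counts sweeps, and we do not know whether return times suffice there. It is also open whether accounting for past revisions helps with function approximation.

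## A Proofs

In Sections A.2–A.6 we omit the argument $s$ when it is fixed. To define waits that extend past $\zeta$, we imagine that $\mu$ remains in use.

The *gap* after a visit $t$ consists of ticks $t+1,\dots,t'$, where $t'$ is the next update of $x_s$. It *breaks level $j$* if one of its heights is at least $j$, which has probability $p_j$. By the strong Markov property, the lengths and heights of successive gaps are i.i.d. and independent of the past up to the action that starts them. Under the round clock this is immediate, as every gap is one tick. For $j\le i$, a gap that breaks level $j$ also breaks level $i$ with probability $p_i/p_j$. This gives:

> **(★)** Given the past at a visit, the number of visited level-$j$ blocks from the current one to the end of the current level-$i$ block is geometric with mean $G_i/G_j$. For $j=0$, this is the number of visits.

### A.1 Proof of Lemma 1

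We use Feige's inequality [5]: if $Z_1,\dots,Z_n$ are independent and nonnegative with common mean $m>0$, then $\Pr(\sum_iZ_i<(n+1)m)\ge1/13$.

Fix $x$, $j$, a tick $c<N$, and $n\le N$. Condition on the past after step 2 of tick $c$. Whatever the behavior, the successors at the next $n$ updates of $x$ are i.i.d. from $P(\cdot|x)$; if there are fewer updates, complete the list with independent draws. Evaluate the current $D_j$ at these successors and distribute the values among the $K$ bins. The bins are independent, so the resulting $\ell_j$ exceeds $P_xD_j$ with probability at most $(12/13)^K$. This is trivially true if a bin is empty or $P_xD_j=0$. Every estimate in the run has this form, and $|\mathcal S||\mathcal A|N^3e^{-K/13}\le\delta/3$.

If all $\ell_j\le P_xD_j$, each new target for $Q(x)$ is at most $R(x)+\gamma P_xV_t$. Since $V\le\max_aQ(\cdot,a)$ and $Q$ is nondecreasing, we always have $Q(x)\le R(x)+\gamma P_x\max_aQ(\cdot,a)$. Iterating the Bellman operator of $\hat\pi$ gives $Q\le Q^{\hat\pi}$, and hence $V\le V^{\hat\pi}\le V^*$. ∎

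### A.2 Proof of Lemma 2

Under the round clock, $q_j=p_j=2^{-j}$ and $w_j=2^j$, so all claims are immediate. Consider the step clock.

**(a)** The identity is Kac's formula for the mean return time of the chain of pairs [1]. To take $x_s$ the agent must first reach $s$, so $q_j(s',s)\ge q_j(s,s)$ for every $s'$. Averaging gives the inequality.

**(b)** The map $z\mapsto1-(1-z)^\theta$ is increasing and concave on $[0,1]$, vanishes at $0$, and is at most $z\theta$. This gives the claims about $G_j$, and also $p_J\le1/(\nu T)$, which is $w_J\ge T$.

Let $\lambda=1-2^{-j}$. Splitting at successive uses of $x_s$ gives
$$n_j(s',s):=\sum_{t\ge0}\lambda^{t+1}\Pr{}_{s'}\big((S_t,A_t)=x_s\big)=\big(1-q_j(s',s)\big)G_j(s).\tag{8}$$
Take $j=J$ and average over $s'\sim\chi_\mu$. The sum is then at most $\nu(s)T$. The right side is at least $G_J/2$, because $q_J\le t_{\rm hit}/T$. Thus $w_J\le2T$.

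**(c)** Let $P_\mu$ be the state kernel and $\tilde P_\mu$ its time reversal. The expected discounted number of visits to a state is largest when the chain starts there. Therefore
$$\frac{n_j(s',s)}{\nu(s)}=\sum_t\lambda^{t+1}\frac{P_\mu^t(s',s)}{\chi_\mu(s)}=\sum_t\lambda^{t+1}\frac{\tilde P_\mu^t(s,s')}{\chi_\mu(s')}\le\sum_t\lambda^{t+1}\frac{\tilde P_\mu^t(s',s')}{\chi_\mu(s')}=\frac{n_j(s',s')}{\nu(s')}\le w_j(s').$$
By (8), $w_j(s)-w_j(s')\le w_j(s)q_j(s',s)$. The right side is nonnegative, and its average under $P(\cdot|x_s)$ is $w_j(s)p_j(s)=1/\nu(s)$. ∎

### A.3 Proof of Lemma 3

Fix $s$. For $1\le u\le\zeta$, let $t(u)$ be the last visit before $u$, or $0$ if there is none. By monotonicity of $V$,
$$g_u\le g_{t(u)}+e_u,\qquad e_u:=P_s(V_u-V_{t(u)})\ge0.\tag{9}$$
An increment of $V(s')$ made at tick $v$ contributes to $e_u$ only if $u\ge v$ and there is no visit in $[v,u)$. Given the past when the increment is made, the expected number of such $u$ is at most $\mathbb E_{s'}\theta_s$. The increments of $V(s')$ total at most $B$, so Lemma 2(a) gives $\mathbb E\sum_ue_u\le B/\nu$.

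Given the past at a visit $t$, the expected number of ticks $u\le\zeta$ in its gap is
$$\sum_{s'}P(s'|x_s)\,\mathbb E_{s'}\sum_{k=1}^{\theta_s}(1-1/T)^{k-1}=Tp_J\in\Big[\frac1{2\nu},\frac1\nu\Big],$$
by Lemma 2(b). The expected number of ticks $u$ with no earlier visit is at most $t_{\rm hit}$. Take positive parts in (9), sum over $u$, and sum over $s$ with weights $d(s)$:
$$\mathbb E\sum_{u=1}^\zeta\Psi_u\le A^++\tau B+t_{\rm hit}\Psi_0.$$
The left side equals $T\,\mathbb E\Psi_\zeta$, because $\Psi_u$ and the event $\{\zeta\ge u\}$ are determined before $h_u$ is drawn. This is the first claim.

Inequality (9) also gives $g_{t(u)}^-\le g_u^-+e_u$. Summing in the same way and using (4), we get $A^-/2\le\mathbb E\sum_u\Psi_u+\tau B$. The second claim follows. ∎

### A.4 Proof of Lemma 4

At a visit $t$, let $\xi_t=\sum_j(P_sD_j-\ell_j)^+$. If $t'<t$ are consecutive visits, step 4 at $t'$ and step 1 at $t$ give $V_t(s)\ge R(x_s)+\gamma P_sV_{t'}-\xi_{t'}$. Hence $g_t^+\le P_s(V_t-V_{t'})+\xi_{t'}$. At the first visit, $g_t^+\le B+P_s(V_t-V_0)$. Therefore
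$$\sum_{t\in\mathcal V_s}g_t^+\le2B+\sum_{t\in\mathcal V_s}\xi_t.\tag{10}$$

Condition on the past at the first visit in a level-$j$ block, before the successor is observed. Put $m=P_sD_j$ and $\sigma=\mathrm{sd}_s(D_j)$. After $n$ samples, a bin's count $k$ satisfies $k+1\ge n/K$. Its estimate has mean squared error
$$\frac{m^2+k\sigma^2}{(k+1)^2}\le\frac{K^2m^2}{n^2}+\frac{K\sigma^2}n.$$
Summing over the bins, $(m-\ell_j)^+$ has $L^2$ norm at most $K^{3/2}m/n+K\sigma/\sqrt n$.

The block contains at least $n$ visits with probability $(1-p_j)^{n-1}$. This event may depend on the samples, so we apply Cauchy–Schwarz. The expected total level-$j$ error in the block is at most
$$\sum_{n\ge1}\Big(1-\frac{p_j}2\Big)^{n-1}\Big(\frac{K^{3/2}m}n+\frac{K\sigma}{\sqrt n}\Big)\le2K^{5/2}m+3K\sqrt{G_j}\,\sigma.\tag{11}$$
For the inequality, view the weights as tail probabilities of a geometric variable with mean $2G_j$. Jensen's inequality bounds the two resulting sums by $1+\ln(2G_j)\le2K$ and $2\sqrt{2G_j}$.

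At level $J$ there is one block, with $m\le\omega+B$, $\sigma=\mathrm{sd}_s(V_0)$, and $G_J\le2\nu T$.

At a level $j<J$, bound $m$ and $\sigma$ by the sums of $P_sD_I$ and $\mathrm{sd}_s(D_I)$ over the earlier siblings $I$. A block $I$ is charged once for each visited later sibling. Given the past at its first charge, the expected number of charges is $G_{j+1}/G_j\le2$, by (★). Also $\sum_IP_sD_I\le B$ on each level. These levels together contribute at most $4K^{7/2}B+6K\,\mathbb EW_s$. Substituting in (10) proves the lemma. ∎

### A.5 Proof of Lemma 5

We use a stopping-time argument of Calderón–Zygmund type [6]. Let $m_I=P_sD_I$ for non-root blocks and $m_{\rm root}=B$. Let $M_I$ be the maximum of $m_{I'}/G_{I'}$ over $I$ and its ancestors $I'$. Since $G_J\le T$, we have $G_IM_I\ge\max(m_I,\eta)$. By Cauchy–Schwarz,
$$W_s^2\le\Big(\sum_{I\ne\rm root}\frac{\mathrm{sd}_s(D_I)^2}{M_I}\Big)\Big(\sum_{I\text{ used}}G_IM_I\Big).\tag{12}$$

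**Part 1: The first factor is at most $48K\Phi_s$.** Fix a successor $s'$ and write $z_I=D_I(s')$. Since $\phi''(z)=1/(z+\eta)$,
$$\beta_I:=\phi(z_I)-\phi(m_I)-\phi'(m_I)(z_I-m_I)\ge\frac{(z_I-m_I)^2}{2(\max(z_I,m_I)+\eta)}.$$
Call $I$ *heavy* if $z_I>2G_IM_I$. The root is not heavy. For any other block that is not heavy, the display gives $(z_I-m_I)^2/M_I\le6G_I\beta_I$.

Now let $I$ be heavy with no heavy proper ancestor, and let $I'$ be its parent. By Lemma 2(b),
$$z_I\le z_{I'}\le2G_{I'}M_{I'}\le4G_IM_I.$$
Heaviness gives $m_I,\eta\le z_I/2$, so $\beta_I\ge z_I/12$. Each heavy block $F$ in the subtree of $I$ has $(z_F-m_F)^2\le z_F^2$ and $M_F\ge M_I$. On each level of this subtree, the numbers $z_F$ sum to $z_I$. The heavy blocks of the subtree therefore contribute
$$\sum_F\frac{(z_F-m_F)^2}{M_F}\le\frac{Kz_I^2}{M_I}\le4KG_Iz_I\le48KG_I\beta_I.$$
Every heavy block lies in exactly one such subtree. Summing over the non-root blocks gives $\sum_I(z_I-m_I)^2/M_I\le48K\sum_IG_I\beta_I$. Averaging over $s'\sim P(\cdot|x_s)$ proves the claim.

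**Part 2: The second factor.** Let $\Gamma\ge1$ be the smallest number with two properties: every block has at most $\Gamma$ children, and every level-$i$ block contains at most $\Gamma G_i/G_j$ visited level-$j$ blocks for all $j\le i$.

A used block has a visited parent. For $j<i$, a level-$i$ block $I'$ therefore contains at most $\Gamma^2G_i/G_{j+1}$ used level-$j$ blocks. So the sum of $G_I$ over used blocks in the subtree of $I'$ is at most $K\Gamma^2G_{I'}$. Bounding the maximum in $M_I$ by a sum gives
$$\sum_{I\text{ used}}G_IM_I\le\sum_{I'}\frac{m_{I'}}{G_{I'}}K\Gamma^2G_{I'}\le K^2\Gamma^2B.$$

**Part 3: Conclusion.** Given its start, a block above level $0$ has a geometric number of children with mean $2$. The other counts defining $\Gamma$ are zero or geometric, by (★). A geometric variable exceeds $z$ times its mean with probability at most $e^{1-z}$. Each level has at most $\mathbb E\zeta=T$ blocks in expectation. A union bound gives $\Pr(\Gamma>z)\le2K^2Te^{1-z/2}$ for $z\ge1$. Since $\ln T\le K$, it follows that $\mathbb E\Gamma^2\le CK^2$.

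By (12), $W_s\le7K^{3/2}\Gamma\sqrt{B\Phi_s}$. One more application of Cauchy–Schwarz completes the proof. ∎

### A.6 Proof of Lemma 6

Fix a level $j<J$ and write $w=w_j$. On $[0,B]$ the function $\phi$ is increasing and $2K$-Lipschitz, with $\phi(0)=0$. In particular $\sum_I\phi(D_I(s'))\le2KB$ for every $s'$, where $I$ ranges over the level-$j$ blocks.

**Part 1: Telescoping along $\pi^*$.** For any $f\ge0$, (1) gives
$$\sum_sd(s)w(s)P_sf\le\sum_sd(s)w(s)f(s)+(1-\gamma)\sum_sd(s)w(s)P_sf+\sum_{s,s'}d(s)P(s'|x_s)\big(w(s)-w(s')\big)^+f(s').$$
Take $f=\phi(D_I)$ and sum over $I$. By Lemma 2(b,c), the last two terms total at most $2KB(2T+\tau)$. For $I=[c,c')$ we also have
$$\phi(D_I(s))-\phi(P_sD_I)\le2K\big(D_I(s)-\gamma P_sD_I\big)^+=2K\big(g_c(s)-g_{c'}(s)\big)^+.$$
Let $\Delta_s=\sum_I(g_c(s)-g_{c'}(s))^+$. The level-$j$ part of $\sum_sd(s)\Phi_s/\nu(s)$ is thus at most
$$2K\Big(2TB+\tau B+\sum_sd(s)w(s)\Delta_s\Big).\tag{13}$$

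**Part 2: Bounding $\Delta_s$.** Fix $s$. Call an increment of $V$ *exposed* if a height of at least $j$ is drawn after it and before the next update of $x_s$. Let $X(s')$ be the total of the exposed increments of $V(s')$ in the epoch. Each such increment is exposed with conditional probability $q_j(s',s)$, so $\mathbb EX(s')\le q_j(s',s)B$. By Lemma 2(a) and the definition of $p_j$,
$$\mathbb E[X(s)+P_sX]\le2p_jB.$$

If $I=[c,c')$ is not visited, then $(g_c-g_{c'})^+\le(V_{c'}-V_c)(s)$, and all these increments are exposed.

If $I$ is visited, let $t$ be its last visit. Let $t'$ be the last visit before $c$, or $0$ if there is none. Then
$$(g_c-g_{c'})^+\le g_c^++g_{c'}^-\le g_{t'}^++P_s(V_c-V_{t'})+g_t^-+(V_{c'}-V_t)(s).$$
The increments in $(t',c]$ and $(t,c']$ are exposed. The intervals $(t',c]$ of different visited blocks are disjoint. So are the intervals $(t,c']$ together with the intervals $(c,c']$ of unvisited blocks. All the increment terms therefore total at most $P_sX+X(s)$.

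The case of no earlier visit occurs at most once. Each visit plays each of the roles $t$ and $t'$ at most once, and only if its gap breaks level $j$. That event has probability $p_j$ given the past at the visit, which determines the residual there. Consequently,
$$\mathbb E\Delta_s\le g_0(s)^++p_j\Big(\mathbb E\sum_{t\in\mathcal V_s}|g_t(s)|+2B\Big).$$

**Part 3: Conclusion.** Since $w(s)\le2T$ and $w(s)p_j(s)=1/\nu(s)$,
$$\sum_sd(s)w(s)\,\mathbb E\Delta_s\le2T\Psi_0+A^++A^-+2\tau B.$$
Substitute this in (13) and sum over the at most $K$ levels. ∎

### A.7 Proof of Proposition 1

**(a)** Take states $1$ and $0$ with rewards $1$ and $0$. Put $p=1/b$ and $\kappa=50\epsilon/H\le1/2$. Both actions leave state $0$ with probability $p$. At state $1$, one action leaves with probability $p$ and the other with probability $p(1\pm\kappa)$, where the sign is unknown. The behavior takes the latter action with probability $\alpha$ and is uniform at state $0$. Then $\nu_{\min}=\Theta(\alpha)$.

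Let $y=1-\gamma+\gamma p\in[p,2p]$. A policy that leaves state $1$ with probability $q$ has $V(1)=Hy/(y+\gamma q)$ and span $1/(y+\gamma q)\le b$. For $q\le3p/2$, the derivative of $V(1)$ in $q$ has magnitude at least $2H/(49p)$. Putting probability at least $1/2$ on the worse action thus loses at least $H\kappa/49>\epsilon$, so a successful algorithm identifies the sign.

The Kullback–Leibler divergence between the two laws of an $N$-step trajectory is at most $16N\alpha p\kappa^2$. By Pinsker's inequality, success with probability $3/4$ requires it to be at least $1/2$. This proves the bound. For average reward, the gain is $p/(p+q)$ and the bias span is $1/(p+q)\le b$, so the same argument applies with $\kappa=50\epsilon$.

**(b)** Take two states that swap with probability $1/t$ under either action, with uniform behavior. The initial state pays $1$ for both actions. At the other state, an unknown one of the two actions pays $1$ and the other pays $0$. Putting probability at least $1/2$ on the wrong action loses at least $H/4$ at that state, and at least $1/4$ in gain. Within $t/10$ steps, that state remains unseen with probability at least $0.9$. The algorithm then fails with probability at least $0.45$ on one of the two problems. ∎
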